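# Approximate axes of symmetry and the distance to spherical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many directions can be approximate axes of symmetry of a non-spherical distribution in $\mathbb R^d$. Asymmetry is measured by the Kolmogorov distance between projected laws, averaged over the projections. We prove that the asymmetry about a random axis satisfies a linear small-ball inequality and a subgaussian tail bound, with constants free of the distribution and the dimension. Consequently, if a fraction $p$ of the directions are axes up to an error $\epsilon$, the distribution is within $C\sqrt d\,\epsilon/p$ of a spherical one, and this order is optimal. We deduce the exact worst-case order of the measure of the level-set estimator of the axes. No moment or smoothness assumption is made.

*Keywords:* axial symmetry, spherical symmetry, random projections, small-ball inequality, random reflections

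*MSC 2020:* 62H05, 60E15, 62G05

## 1. Introduction

A distribution is axially symmetric about a line if it is preserved by the map that fixes the line and reverses its orthogonal complement. A finite sample cannot distinguish an exact axis from a sufficiently good approximate one. An estimator that retains the true axes is therefore informative only when approximate axes are rare.

Cholaquidis, Fraiman, Hernández-Banadik and Nagy [2] estimate the axes by a level set of a criterion based on random projections. They also show that a distribution is spherical whenever its exact axes fill a set of positive surface measure [2, Proposition 2]. Other conditions under which exact reflection symmetries force sphericity are given in [1, 4]. These results do not bound the level set at a positive threshold.

We ask how large that level set can be. Among distributions at distance at least $\delta$ from every spherical law, with $\delta$ below a universal constant, we show that the largest possible measure of the directions with asymmetry at most $\epsilon$ is
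$$
\min\{1,\sqrt d\,\epsilon/\delta\},
$$
up to universal factors. To our knowledge, the question has not been considered before.

The main step is a dimension-free statement. The criterion can be discontinuous and can have arbitrarily many isolated zeros. Nevertheless, at a random axis it obeys the same two tail bounds as a seminorm. For seminorms these bounds are classical; see Latała [8] for the lower tail and Ledoux [9] for the upper tail. We replace convexity by an inequality obtained by composing three reflections.

Several ideas in the proofs have precedents. Reflections are iterated along a great circle in [2], although the density-point argument used there does not control their number. We control it with Raikov's sumset inequality [7, 14], which by itself gives the planar upper bound. The passage from one-dimensional to dimension-free distributional inequalities is the theme of [11]. Our use of two independent points and the circle through them is in the spirit of Fernique [6] and of Maurey and Pisier [12].

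The same bounds give the optimal order $p^2/d$ for the spectral gap of reflections of the sphere whose normals are drawn from an arbitrary set of measure $p$. The known spectral computations [3, 13] concern uniform normals. The mixing results of [5] concern sets of positive Haar measure, whereas reflections form a null set when $d\geq3$.

Section 2 defines the criterion and isolates the property we use. Section 3 proves the tail bounds (Theorem 1), compares approximate axial symmetry with sphericity (Theorem 2), and gives an example attaining the bounds. Section 4 treats the estimator.

## 2. Setup and motivation

Throughout, $X$ is a random vector with an arbitrary law $P$ on $\mathbb R^d$, $d\geq2$, and all symmetries are centered at the origin. We denote by $\nu$ the uniform probability on $\mathbb S^{d-1}$, and by $QP$ the law of $QX$ for $Q$ in the orthogonal group $O(d)$. The letters $C$ and $c$ denote positive universal constants. Put
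$$
R_u=2uu^\top-\mathrm I_d,\qquad \mathcal U=\{u\in\mathbb S^{d-1}:R_uP=P\}.
$$

Let $F_h$ be the distribution function of $h^\top X$, and set $\rho(h,h')=\|F_h-F_{h'}\|_\infty$. This pseudometric is Borel, since the supremum can be taken over the rationals. For $\mathfrak H=\{h_1,\dots,h_k\}$, the criterion of [2] is
$$
g_{\mathfrak H}(u)=\frac1k\sum_{j=1}^kg_{h_j}(u),\qquad g_h(u)=\rho(h,R_uh).
$$

For a second law $P'$, with projected distribution functions $F'_h$, define
$$
D(P,P')=\int\|F_h-F'_h\|_\infty\,d\nu(h).
$$
If $D(P,P')=0$, the two characteristic functions agree on a dense set. Thus $D$ is a metric, and $D(QP,QP')=D(P,P')$. We study
$$
g(u)=D(P,R_uP),\qquad \bar g=\int g\,d\nu,\qquad \Delta=\Delta(P)=\inf_{P'\text{ spherical}}D(P,P').
$$
The function $g$ is the expectation of $g_{\mathfrak H}$ over uniform projection directions, and its zero set is $\mathcal U$.

For independent $h,h'$ with law $\nu$,
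$$
g\leq2\Delta,\qquad \Delta\leq\mathbb E\rho(h,h')\leq2\Delta. \tag{1}
$$
The two bounds by $2\Delta$ follow from the triangle inequality through a spherical law. For the remaining bound, the Haar average $P^\circ$ of the laws $QP$ is spherical and has projected distribution function $\int F_{h'}\,d\nu(h')$. Hence $D(P,P^\circ)\leq\mathbb E\rho(h,h')$. In particular, $\Delta=0$ only if $P$ is spherical.

**Definition 1.** An even Borel function $f:\mathbb S^{d-1}\to[0,\infty)$ is *axially subadditive* if, on every great circle $\gamma(\theta)=a\cos\theta+b\sin\theta$ with $a,b$ orthonormal,
$$
f(\gamma(\alpha-\beta+\theta))\leq f(\gamma(\alpha))+f(\gamma(\beta))+f(\gamma(\theta)),\qquad\alpha,\beta,\theta\in\mathbb R.
$$

**Lemma 1.** *Let $\ell:O(d)\to[0,\infty)$ be Borel, with $\ell(QQ')\leq\ell(Q)+\ell(Q')$. Then $u\mapsto\ell(R_u)$ and $u\mapsto\ell(-R_u)$ are axially subadditive. In particular, so is $g$.*

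*Proof.* In the plane of $\gamma$, the map $R_{\gamma(\alpha)}$ sends the angle $x$ to $2\alpha-x$. On the orthogonal complement it is minus the identity. Hence
$$
R_{\gamma(\alpha)}R_{\gamma(\beta)}R_{\gamma(\theta)}=R_{\gamma(\alpha-\beta+\theta)},
$$
and the identity persists when all four signs are changed. For $g$, take $\ell(Q)=D(P,QP)$. ∎

Other orthogonally invariant metrics, such as total variation, give further examples. Seminorms are also axially subadditive: they are suprema of functions $|a^\top u|$, and $|\sin(\alpha-\beta+\theta)|\leq|\sin\alpha|+|\sin\beta|+|\sin\theta|$.

The criterion can be very different from a seminorm. If $P$ is uniform on the vertices of a regular $m$-gon in the plane, then $g$ vanishes on the $m$ axes and is at least $1/(2m)$ elsewhere.

## 3. Theoretical results

### 3.1. On the asymmetry about a random axis

**Theorem 1.** *There are universal constants $C_0,c_0>0$ with the following property. If $f\not\equiv0$ is axially subadditive on $\mathbb S^{d-1}$, then $\bar f=\int f\,d\nu$ is positive and finite, and for every $t>0$,*
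$$
\nu\{f\leq t\bar f\}\leq C_0t,\qquad \nu\{f>t\bar f\}\leq2e^{-c_0t^2}.
$$

We will use the first bound in the form
$$
\bar f\;\nu\{f\leq\epsilon\}\leq C_0\epsilon,\qquad\epsilon\geq0, \tag{2}
$$
which also holds when $f\equiv0$.

The proof requires two lemmas. Let $\lambda$ be the uniform probability on $\mathbb T=\mathbb R/\pi\mathbb Z$. Raikov's inequality [7, 14] states that nonempty compact sets $A,B\subseteq\mathbb T$ satisfy
$$
\lambda(A+B)\geq\min\{1,\lambda(A)+\lambda(B)\}.
$$

**Lemma 2.** *Let $f:\mathbb T\to[0,\infty)$ be Borel, with $f(\alpha-\beta+\theta)\leq f(\alpha)+f(\beta)+f(\theta)$. Then*
$$
f(\theta)\,\lambda\{f\leq t\}\leq3t,\qquad\theta\in\mathbb T,\ t\geq0.
$$

*Proof.* Take a compact set $A\subseteq\{f\leq t\}$ with $a=\lambda(A)>0$; if there is none, the claim is trivial. Let $m$ be the smallest odd integer greater than $1/a$, so that $3\leq m\leq1/a+2\leq3/a$.

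The alternating sum $B=A-A+\dots-A$ with $m-1$ terms satisfies
$$
\lambda(B)\geq\min\{1,(m-1)a\}>1-a.
$$
It therefore meets $\theta-A$, and $\theta$ is an alternating sum of $m$ points of $A$. Iterating the hypothesis gives $f(\theta)\leq mt\leq3t/a$. Inner regularity of $\lambda$ completes the proof. ∎

The angle $\Theta_0\in[0,\pi]$ between a uniform direction and a fixed one has density $b_d\sin^{d-2}\theta$. Since $\Gamma(x+\frac12)\leq\sqrt x\,\Gamma(x)$,
$$
b_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\leq\sqrt{\frac d{2\pi}},\qquad\text{so}\qquad3\pi b_d\leq4\sqrt d. \tag{3}
$$

**Lemma 3.** *Let $f$ be axially subadditive, and suppose that $p=\nu\{f\leq\epsilon\}>0$. Then*
$$
\sup f\leq4\sqrt d\,\epsilon/p, \tag{4}
$$
*and*
$$
\nu\{f>8s\epsilon/p\}\leq e^{-p^2s^2/2},\qquad s\geq\sqrt2. \tag{5}
$$

*Proof.* Fix $\kappa\in[1,\sqrt{d/2}]$. Let $Z\sim N(0,\mathrm I_d)$ and $\zeta\sim N(0,1)$ be independent, and put
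$$
Y_u=Z+\sqrt{\kappa^2-1}\,\zeta u,\qquad\psi(u)=\mathbb P\{f(Y_u/\|Y_u\|)\leq\epsilon\}.
$$
Averaging the law of $Y_u$ over $u$ gives a spherical law, so $\int\psi\,d\nu=p$.

The probabilities of a Borel set under $N(a,\mathrm I_d)$ and $N(b,\mathrm I_d)$ differ by at most $\|a-b\|/\sqrt{2\pi}$. Conditioning on $\zeta$ and using $\mathbb E|\zeta|=\sqrt{2/\pi}$ shows that $\psi$ is $(\kappa/\pi)$-Lipschitz.

Next we show that $\psi$ is small wherever $f$ is large. Write $Y_u/\|Y_u\|=u\cos\Theta+V\sin\Theta$, where the unit vector $V\perp u$ is independent of $\Theta\in[0,\pi]$. Since $\cot\Theta$ has the law of $\kappa\cot\Theta_0$, the density of $\Theta$ is
$$
\frac{b_d}{\kappa}\,\frac{1+\cot^2\theta}{(1+\kappa^{-2}\cot^2\theta)^{d/2}}\leq\frac{b_d}{\kappa}.
$$
Here we used Bernoulli's inequality and $\kappa^2\leq d/2$. Conditionally on $V$, apply Lemma 2 to the great circle through $u$ and $V$. Together with (3), this gives
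$$
f(u)\psi(u)\leq3\pi b_d\,\epsilon/\kappa\leq4\sqrt d\,\epsilon/\kappa. \tag{6}
$$
For $\kappa=1$ we have $\psi\equiv p$. This proves (4), and hence (5) for $s\geq\sqrt d$.

For $\sqrt2\leq s<\sqrt d$, choose $\kappa=\sqrt d/s$. By (6), $f(u)>8s\epsilon/p$ implies $\psi(u)\leq p/2$. Concentration on the sphere [9, Section 5.1] states that an $L$-Lipschitz function falls at least $r$ below its mean on a set of measure at most $\exp\{-(d-1)r^2/(2L^2)\}$. Therefore
$$
\nu\{\psi\leq p/2\}\leq\exp\Big\{-\frac{(d-1)\pi^2p^2s^2}{8d}\Big\}\leq e^{-p^2s^2/2}.\qquad∎
$$

*Proof of Theorem 1.* Let $G(t)=\nu\{f\leq t\}$ and $q=\min\{t\geq0:G(t)\geq1/6\}$. By (4), $q>0$, so we may rescale $f$ to have $q=1$. Then $G<1/6$ on $[0,1)$, and (5) gives
$$
\nu\{f>48s\}\leq e^{-s^2/72},\qquad s\geq\sqrt2.
$$
Consequently,
$$
5/6\leq\bar f\leq48\big(\sqrt2+\sqrt{18\pi}\big)<430. \tag{7}
$$
Since $2e^{-s^2/72}\geq1$ for $s\leq\sqrt2$, the upper-tail bound follows, with $c_0^{-1}=72\cdot58^2$.

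For the lower tail, let $U,V$ be independent with law $\nu$, and consider the great circle through them. Its law is rotation invariant. Hence the expected fraction of the circle on which $f\leq t$ equals $G(t)$.

By Lemma 2, this fraction is at most $\min\{1,3t/M\}$, where $M=\max\{f(U),f(V)\}$. The distribution function of $M$ is $G^2$. Thus, for $t>0$,
$$
G(t)\leq\mathbb E\min\{1,3t/M\}=\int_0^1G(3t/s)^2\,ds. \tag{8}
$$
The dimension does not appear in (8), and the square allows us to iterate it without loss. We claim that
$$
G(t)\leq\frac{x}{4(1+x)},\qquad x=144t,\quad0<t<1. \tag{9}
$$
For $t\geq1/72$, the right-hand side is at least $1/6$, so (9) holds. Now let $t<1/72$, and suppose that (9) holds on $[3t,1)$. Splitting the integral in (8) at $s=3t$, we obtain
$$
G(t)\leq3t+\frac1{16}\int_0^1\Big(\frac{3x}{s+3x}\Big)^2ds=\frac x{48}+\frac{3x}{16(1+3x)}\leq\frac{x}{4(1+x)}.
$$
The last step uses $1+x\leq3$. Induction over the intervals $[3^{-j}/72,1)$ proves (9).

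It follows that $G(t)\leq36t$ for all $t>0$. By (7), the lower-tail bound holds with $C_0=36\cdot430$. ∎

**Remark 1.** The constants are large and have not been optimized. In low dimension, (4) is numerically better than (2). However, using (4) in the next theorem would give the factor $d$ in place of the optimal $\sqrt d$.

### 3.2. From approximate axes to spherical symmetry

**Theorem 2.** *Every distribution on $\mathbb R^d$ satisfies*
$$
\frac{\Delta}{8\sqrt d}\leq\bar g\leq2\Delta.
$$
*If $\nu\{g\leq\epsilon\}\geq p>0$, then*
$$
\Delta\leq8C_0\sqrt d\,\frac{\epsilon}{p}.
$$

The case $\epsilon=0$ is Proposition 2 of [2]. For the proof we compare one random reflection with an independent choice of direction. Below, $\|\cdot\|_r$ denotes the $L^r$ norm.

**Lemma 4.** *Let $\varrho$ be a bounded Borel pseudometric on $\mathbb S^{d-1}$, and let $h,h',U$ be independent with law $\nu$. For $r\in\{1,2\}$ and either choice of sign,*
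$$
\|\varrho(h,h')\|_r\leq8\sqrt d\,\|\varrho(h,\pm R_Uh)\|_r.
$$

*Proof.* Let $W$ be Haar distributed on $O(d)$, and let $\gamma$ be a fixed great circle. Define
$$
\omega(\theta)=\|\varrho(W\gamma(0),W\gamma(\theta))\|_r,\qquad M=\sup\omega.
$$
Invariance of $W$ and Minkowski's inequality show that $\omega$ is even and subadditive. Conditioning on the angle between $h$ and $h'$ gives $\|\varrho(h,h')\|_r\leq M$, so we may assume $M>0$.

Put $f(\theta)=\omega(2\theta)$ for the plus sign and $f(\theta)=\omega(2\theta+\pi)$ for the minus sign. In both cases $f$ satisfies the hypothesis of Lemma 2, and $\sup f=M$. By that lemma and (3),
$$
\mathbb P\{f(\Theta_0)\leq t\}\leq4\sqrt d\,t/M.
$$
The pair $(h,U)$ has the law of $(W\gamma(0),W\gamma(\Theta_0))$, with $\Theta_0$ independent of $W$. Also, $R_{\gamma(\theta)}\gamma(0)=\gamma(2\theta)$. Hence
$$
\|\varrho(h,\pm R_Uh)\|_r=\|f(\Theta_0)\|_r\geq\int_0^\infty\Big(1-\frac{4\sqrt d\,t}M\Big)_+dt=\frac M{8\sqrt d}.\qquad∎
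$$

*Proof of Theorem 2.* We have $\bar g=\mathbb E\rho(h,R_Uh)$. The first assertion follows from (1) and Lemma 4 with $r=1$. The second follows from the first, Lemma 1 and (2). ∎

The argument also applies to the hyperplane reflections $S_u=-R_u$.

**Corollary 1.** *Let $A\subseteq\mathbb S^{d-1}$ be Borel, with $\nu(A)=p>0$.*

*(i) The chain $h\mapsto S_uh$, with $u$ uniform on $A$, has spectral gap at least $cp^2/d$. That is, for every $\phi\in L^2(\nu)$,*
$$
\operatorname{Var}_\nu\phi\leq\frac{Cd}{p^2}\cdot\frac1p\int_A\|\phi-\phi\circ S_u\|_2^2\,d\nu(u).
$$

*(ii) Every $Q\in O(d)$ is a product of at most $Cd/p$ reflections $S_u$ with $u\in A$.*

*Proof.* (i) By density, we may assume that $\phi$ is bounded and Borel. The function $f(u)=\|\phi-\phi\circ S_u\|_2$ is axially subadditive by Lemma 1. Put $a^2=p^{-1}\int_Af^2\,d\nu$. Markov's inequality gives $\nu\{f\leq\sqrt2\,a\}\geq p/2$, so $\bar f\leq Ca/p$ by (2).

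Integrating the upper tail in Theorem 1 gives $\int f^2\,d\nu\leq2\bar f^2/c_0$. Finally, Lemma 4 with $r=2$ and $\varrho(h,h')=|\phi(h)-\phi(h')|$ gives $2\operatorname{Var}_\nu\phi\leq64d\int f^2\,d\nu$. These three bounds prove (i).

(ii) Choose a compact set $A'\subseteq A$ with $\nu(A')\geq p/2$, and fix $N>4C_0d/p$. Let $\ell(Q)$ be the minimum of $N$ and the least number of reflections with normals in $A'$ whose product is $Q$. This function is Borel and subadditive. By (2), $\int\ell(S_u)\,d\nu(u)\leq2C_0/p$.

Every $Q_0\in O(d)$ is a product of at most $d$ hyperplane reflections, and $WS_uW^{-1}=S_{Wu}$. Thus $\mathbb E\ell(WQ_0W^{-1})\leq2C_0d/p$ for Haar distributed $W$. Averaging over $Q_0$ gives $\mathbb E\ell(W)\leq2C_0d/p$. For any $Q$, it follows that
$$
\ell(Q)\leq\mathbb E\ell(QW)+\mathbb E\ell(W^{-1})\leq4C_0d/p<N.\qquad∎
$$

### 3.3. An example attaining the bounds

Let $e_1$ be the first coordinate vector, and write $u_1=u^\top e_1$. Under $\nu$, the density of $\sqrt d\,u_1$ is bounded below on $[-1,1]$, uniformly in $d$. Hence
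$$
\nu\{|u_1|\leq\eta\}\geq c\min\{1,\sqrt d\,\eta\}. \tag{10}
$$
For $0<w\leq1$, consider
$$
P_w=(1-w)\,N(0,\mathrm I_d)+w\,N(0,\mathrm I_d+d\,e_1e_1^\top).
$$
These laws are centered, have smooth densities and satisfy Carleman's condition. The next result therefore shows that the assumptions made in [2] would not improve our bounds.

**Proposition 1.** *There is a universal $c_1>0$ such that the law $P_w$ has the following properties.*

*(i) For all $d\geq2$ and $\epsilon>0$,*
$$
\Delta\geq c_1w,\qquad\nu\{g\leq\epsilon\}\geq c_1\min\{1,\sqrt d\,\epsilon/w\}.
$$

*(ii) If $U\sim\nu$ and $\zeta\sim N(0,1)$, then $g(U)/\bar g$ converges in distribution to $|\zeta|/\mathbb E|\zeta|$ as $d\to\infty$.*

*Proof.* Both $\rho$ and $g$ are proportional to $w$. By (1), it suffices to treat $w=1$.

Let $\Phi$ be the standard normal distribution function, and put $K(r)=\sup_t|\Phi(te^r)-\Phi(t)|$. Differentiating in $r$ gives
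$$
K(r)\leq b|r|,\qquad\lim_{r\to0}K(r)/|r|=b,\qquad b=(2\pi e)^{-1/2}<1/4.
$$
Set $x=\sqrt d\,h^\top e_1$, $y=\sqrt d\,h^\top u$ and $\Lambda(x)=\frac12\log(1+x^2)$. The projection $h^\top X$ is centered normal with standard deviation $e^{\Lambda(x)}$. Since $\Lambda$ is even and $|\Lambda'|\leq1/2$,
$$
g_h(u)=K\big(\Lambda(x-2u_1y)-\Lambda(x)\big)\leq|u_1||y|/4. \tag{11}
$$
For $h\sim\nu$ we have $\mathbb Ey^2=1$. Thus $g(u)\leq|u_1|/4$, and (10) gives the second bound in (i).

For an independent copy $x'$ of $x$, (1) gives
$$
2\Delta\geq\mathbb E\big|\Phi(e^{-\Lambda(x)})-\Phi(e^{-\Lambda(x')})\big|.
$$
The right-hand side is positive for each $d$. It has a positive limit as $d\to\infty$, because $x$ is asymptotically standard normal. This completes (i).

For (ii), let $d\to\infty$ along directions $u$ with $0\neq u_1\to0$. Then $(x,y)$ converges in distribution to a pair $(\zeta,\zeta')$ of independent standard normal variables. By (11), the ratios $g_h(u)/|u_1|$ are uniformly integrable, and so
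$$
g(u)/|u_1|\to b':=2b\,\mathbb E|\Lambda'(\zeta)\zeta'|>0.
$$
Hence $\sqrt d\,g(U)$ converges in distribution to $b'|\zeta|$. The bound $g(U)\leq|U_1|/4$ gives uniform integrability again, so $\sqrt d\,\bar g\to b'\,\mathbb E|\zeta|$. ∎

By part (ii), the exponents of $t$ in both bounds of Theorem 1 are optimal. Part (i) with $w=\delta/c_1$, combined with Theorem 2, answers the question of the introduction:
$$
\sup_{P:\,\Delta(P)\geq\delta}\nu\{g\leq\epsilon\}\asymp\min\Big\{1,\frac{\sqrt d\,\epsilon}{\delta}\Big\},\qquad d\geq2,\quad\epsilon>0,\quad0<\delta\leq c_1. \tag{12}
$$
Here $\asymp$ means that the ratio of the two sides lies between positive universal constants.

**Remark 2.** The order in Corollary 1(i) is also optimal. Let $A$ be the band $\{|u_1|\leq\eta\}$ of measure $p$. The average of $u_1^2$ over $A$ is at most $\min\{\eta^2,1/d\}$, which is at most $Cp^2/d$ by (10). The function $\phi(h)=\sqrt d\,|h^\top e_1|$ has variance at least $c$ and satisfies $\|\phi-\phi\circ S_u\|_2\leq2|u_1|$. We do not claim that the joint dependence on $d$ and $p$ in Corollary 1(ii) is optimal.

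## 4. The size of the level-set estimator

We recall the estimator of [2]. Take an i.i.d. sample $X_1,\dots,X_n$ from $P$, $n\geq2$, and independently draw $h_1,\dots,h_k$ i.i.d. from $\nu$. Let $\widehat g_{n,h}(u)$ be the Kolmogorov distance between the empirical laws of $(h^\top X_i)_{i\leq n/2}$ and $(h^\top R_uX_i)_{i>n/2}$. Define
$$
\widehat g_n=\frac1k\sum_{j=1}^k\widehat g_{n,h_j},\qquad\mathcal U_n(\epsilon)=\{u:\widehat g_n(u)<\epsilon\}.
$$

For a fixed absolutely continuous law and fixed directions, [2, Theorem 2] proves that $\mathcal U_n(\log n/\sqrt n)$ converges in Hausdorff distance to the zero set of $g_{\mathfrak H}$. No rate is given there. The next result bounds the measure of the estimator for every law and every sample size. Probabilities refer to both the sample and the directions.

**Theorem 3.** *Let $\epsilon>0$. Each $u\in\mathcal U$ belongs to $\mathcal U_n(\epsilon)$ with probability at least $1-12/(n\epsilon^2)$. If $P$ is not spherical, then*
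$$
\mathbb E\,\nu(\mathcal U_n(\epsilon))\leq\frac{C_0}{\bar g}\Big(4\epsilon+\frac8k+\frac{28}{\sqrt n}\Big)\leq\frac{C\sqrt d}{\Delta}\Big(\epsilon+\frac1k+\frac1{\sqrt n}\Big).
$$

*Proof.* The Kolmogorov distance $D_m$ between any distribution function and its empirical version from $m$ observations satisfies $\mathbb P(D_m>x)\leq2e^{-2mx^2}$ [10]. Hence $\mathbb ED_m^2\leq1/m$.

The error $|\widehat g_{n,h}(u)-g_h(u)|$ is at most the sum of two such distances, each with $m\geq n/3$. Minkowski's inequality gives
$$
\mathbb E\big(\widehat g_n(u)-g_{\mathfrak H}(u)\big)^2\leq12/n. \tag{13}
$$
The first assertion follows, since $g_{\mathfrak H}$ vanishes on $\mathcal U$.

Suppose now that $g(u)\geq4\epsilon$. If $\widehat g_n(u)<\epsilon$, then either $g_{\mathfrak H}(u)\leq g(u)/2$ or $|\widehat g_n(u)-g_{\mathfrak H}(u)|\geq g(u)/4$. The variables $g_{h_j}(u)$ are i.i.d. in $[0,1]$ with mean $g(u)$, so Chernoff's inequality bounds the probability of the first event by $e^{-kg(u)/8}$. We use (13) for the second event. For every $u$, this yields
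$$
\mathbb P\{u\in\mathcal U_n(\epsilon)\}\leq H(g(u)),
$$
where
$$
H(t)=\mathbf 1\{t<4\epsilon\}+e^{-kt/8}+\min\Big\{1,\frac{192}{nt^2}\Big\}.
$$
Each nonempty set $\{t\geq0:H(t)>z\}$ is an interval starting at zero. By (2), $\nu\{H(g)>z\}$ is at most $C_0/\bar g$ times its length. Integrating in $z$ and applying Fubini's theorem, we obtain
$$
\mathbb E\,\nu(\mathcal U_n(\epsilon))\leq\frac{C_0}{\bar g}\int_0^\infty H(t)\,dt\leq\frac{C_0}{\bar g}\Big(4\epsilon+\frac8k+\frac{28}{\sqrt n}\Big).
$$
Theorem 2 gives the bound in terms of $\Delta$. ∎

**Corollary 2.** *If $0<\delta\leq c_1$, $\epsilon\geq14/\sqrt n$ and $k\geq1/\epsilon$, then*
$$
\sup_{P:\,\Delta(P)\geq\delta}\mathbb E\,\nu(\mathcal U_n(\epsilon))\asymp\min\Big\{1,\frac{\sqrt d\,\epsilon}{\delta}\Big\}.
$$

*Proof.* The upper bound follows from Theorem 3. If $g(u)\leq\epsilon/4$, then (13) gives $\mathbb E\widehat g_n(u)\leq\epsilon/4+\sqrt{12/n}\leq\epsilon/2$. By Markov's inequality,
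$$
\mathbb E\,\nu(\mathcal U_n(\epsilon))\geq\tfrac12\,\nu\{g\leq\epsilon/4\},
$$
and (12) gives the lower bound. ∎

**Remark 3 (Number of projections).** The term $1/k$ in Theorem 3 cannot be replaced by one of smaller order. Let $d=2$ and $X=\xi e_1$, with $\log\xi$ uniform on $[0,N]$. If $h^\top e_1$ and $h^\top R_ue_1$ have opposite signs, then $g_h(u)=1$. If they have the same sign, then $g_h(u)\to0$ as $N\to\infty$.

The probability over $h$ of opposite signs is a function of $u$ that is uniformly distributed on $[0,1]$ under $\nu$. Thus $\bar g\geq1/2$. For fixed $\epsilon$ and $k$, (13) and Fatou's lemma give
$$
\liminf_{n,N\to\infty}\mathbb E\,\nu(\mathcal U_n(\epsilon))\geq\int_0^1(1-z)^k\,dz=\frac1{k+1}.
$$

**Remark 4 (Testing sphericity with one axis).** Draw a single independent axis $U\sim\nu$, and reject sphericity when $\widehat g_n(U)\geq\epsilon$. The type I error is at most $12/(n\epsilon^2)$, and the type II error equals $\mathbb E\,\nu(\mathcal U_n(\epsilon))$. By Theorem 3, any prescribed error probabilities are attained, uniformly over laws with $\Delta\geq\delta$, with $n$ of order $d/\delta^2$ and $k$ of order $\sqrt d/\delta$.
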